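# The Price of Stability for Network Formation when an Adversary Destroys Many Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network formation with $n$ players and link cost $\alpha>0$, where an adversary afterwards destroys $k$ links. Each player pays for her links and for the expected number of players she can no longer reach. The *smart* adversary picks uniformly among the attacks that separate the most pairs. For $k=1$ its price of stability is known to be $1+o(1)$. We show that for large $k$ the answer depends strongly on the link formation rule.

For *unilateral* link formation, let $n\ge 400k(1+\alpha)$. In every Nash equilibrium, players lose contact with fewer than $4\alpha$ others on average, a bound independent of $k$. This holds for every adversary that breaks ties uniformly and maximizes an objective that strictly increases whenever a component is split. So much robustness is wasteful: for the smart adversary, the price of stability is $\Theta(1+\min\{\sqrt{k\alpha},\sqrt{k/\alpha}\})$, which is $\Theta(\sqrt k)$ for constant $\alpha$.

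For *bilateral* link formation, let $\alpha\ge1$, and let $k$ and $n/(k\alpha^3)$ exceed an absolute constant. Then the price of stability for the smart adversary is $O(1)$ under pairwise stability. The same holds under pairwise Nash equilibrium if $k$ is odd or $\alpha$ is constant.

## 1 Network Formation

In a network formation game, the vertices of a graph are players who decide which links to build, at a price of $\alpha$ each. Under *unilateral* link formation a player builds a link on her own. Under *bilateral* link formation both endpoints must agree, and both pay. The *price of anarchy* compares the worst equilibrium with a social optimum, and the *price of stability* compares the best one. If the latter is large, then even a coordinator who may propose any network cannot find one that is both good and stable.

In Kliemann's adversary model [10], one link is destroyed after the network is built, and players want to stay connected. His *smart* adversary destroys a link that separates the most pairs of players. Its price of stability is $1+o(1)$ under both rules. Its price of anarchy is $O(1)$ under the unilateral rule and, for constant $\alpha>2$, is $\Theta(n)$ under the bilateral rule. The destruction of several links is posed as an open problem in [10, 11]. The tool used there, the bridge tree, only captures cuts of size one.

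**Our Contribution.** We give the adversary a budget of $k$ links and prove three main results.

1. *Equilibrium damage has a bound independent of the budget* (Theorem 6.3). Call an adversary *rational* if it picks uniformly among the attacks maximizing some objective that strictly increases whenever a component is split. Under unilateral link formation with $n\ge400k(1+\alpha)$, every Nash equilibrium has total disconnection cost below $4\alpha n$. The factor $4$ improves to $2+o(1)$ as $k(1+\alpha)/n\to0$, and $2$ is best possible.

2. *Unilateral equilibria overbuild* (Theorem 7.1). In the same range, the price of stability for the smart adversary is
$$\Theta\big(1+\min\{\sqrt{k\alpha},\sqrt{k/\alpha}\}\big).$$
At $\alpha=\frac14$, the lower bound $\Omega(\sqrt k)$ holds for every rational adversary (Corollary 6.5).

3. *Requiring consent restores efficient equilibria* (Theorem 8.1). Let $\alpha\ge1$, $k\ge K_0$ and $n\ge K_0k\alpha^3$, for an absolute constant $K_0$. Under bilateral link formation with the smart adversary, some pairwise stable graph is within a constant factor of the optimum. If $k$ is odd or $\alpha$ is constant, it can be chosen to be a pairwise Nash equilibrium.

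For example, take $\alpha=1$ and let $k$ be a small constant fraction of $n$. The price of stability is then $\Theta(\sqrt n)$ under the unilateral rule and $O(1)$ under the bilateral rule. This is the opposite of the ranking given by the price of anarchy for $k=1$.

The first two results rest on one observation. When $v$ buys a link to $w$, the adversary's distribution is, up to a small error, conditioned on $v$ and $w$ staying together. The value of the link is therefore governed by a covariance, and these covariances add up to the variance of $v$'s loss. Players keep buying links until this variance is small, although a single link may only divert the attack to someone else. For the third result we build a network in which a few players attract the whole attack and nobody agrees to help them.

**Open Problems.** We do not determine the bilateral price of stability for $\alpha<1$. For pairwise Nash equilibria and even $k$, our bound is only $O(\alpha)$. We also leave open the ranges of smaller $n$, other tie-breaking rules, and budgets unknown to the players.

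## 2 Model Framework

We use the framework of [10]. The players form a set $V$ of size $n$, and each requests links to some of the others. Under unilateral link formation (ULF), a link is built if one endpoint requests it. Under bilateral link formation (BLF), it is built if both do. The result is a simple graph $G=(V,E)$ with $m=|E|$ links.

Player $v$ pays $\alpha$ per request plus a *disconnection cost* $I_v(G)$, defined in Section 3. As in [10], we disregard superfluous requests. So the *social cost* is $m\alpha+\sum_vI_v$ under ULF and $2m\alpha+\sum_vI_v$ under BLF. Its minimum is denoted $\mathrm{OPT}$.

Under ULF, a strategy profile is a *Nash equilibrium* (NE) if no player can lower her cost by changing her requests. Under BLF, a graph is *pairwise stable* (PS) if

- adding any absent link strictly raises the cost of at least one of its endpoints, and
- no player can lower her cost by removing one of her links.

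It is a *pairwise Nash equilibrium* (PNE) if, in addition, no player can lower her cost by removing any set of her links. For each concept, the *price of stability* is the least social cost of an equilibrium divided by $\mathrm{OPT}$.

All constants hidden by $O$, $\Omega$ and $\Theta$ are independent of $n$, $k$, $\alpha$ and the adversary.

## 3 Adversary Model

Fix a *budget* $k$ with $1\le k<n$. An *attack* on a connected graph $G$ is a set $F$ of exactly $k$ links. Its *outcome* is the partition of $V$ into the components of $G-F$. The *relevance* $\mathrm{rel}(F,v)$ is the number of players outside $v$'s component. The *separation* $\mathrm{sep}(F):=\sum_v\mathrm{rel}(F,v)$ is the number of separated ordered pairs.

An *adversary* assigns to each connected graph a probability distribution on its attacks. We put
$$I_v(G):=\mathbb E[\mathrm{rel}(F,v)],$$
and $I_v(G):=\infty$ if $G$ is disconnected. Hence optima and equilibria are connected.

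Let $\Phi$ be a real function on the partitions of $V$ that strictly increases under proper refinement. An attack is *critical* if its outcome maximizes $\Phi$ among all attacks on $G$. The *rational adversary* with objective $\Phi$ picks a critical attack uniformly at random. For instance, $\Phi$ may count components, or it may sum arbitrary positive weights over the separated pairs.

The *smart adversary* is the rational adversary that maximizes separation. For it, $\sum_vI_v=\mathrm{sep}_{\max}:=\max_F\mathrm{sep}(F)$. With $k=1$ it is the smart adversary of [10].

**3.1 Proposition.** *Every attack $F$ satisfies:*

(i) $\mathrm{rel}(F,v)\ge\mathrm{sep}(F)/(2n)$ *for all* $v$;

(ii) $\sum_v\mathrm{rel}(F,v)^2\ge\frac n2\,\mathrm{sep}(F)$.

*Proof.* If two players are separated, then every player is separated from at least one of them. This gives (i). For (ii), consider the $n\,\mathrm{sep}(F)$ triples $(v,w,u)$ with $v$ separated from $w$. In each of them, $u$ is separated from $v$ or from $w$. Either condition holds for exactly $\sum_v\mathrm{rel}(F,v)^2$ of the triples. ∎

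## 4 Related Work

Bala and Goyal [3] studied network formation with independent link failures. Kliemann [10] let the failure probabilities depend on the network, and continued the bilateral analysis in [11]. Kliemann, Shirazi Sheykhdarabadi and Srivastav [12] considered swap equilibria and vertex destruction. Chauhan, Lenzner, Melnichenko and Münn [5] combined one random link failure with distance costs.

In the model of Goyal, Jabbari, Kearns, Khanna and Morgenstern [7], an attack starts at one vertex and spreads. Doubez, Lenzner and Wunderlich [6] proved asymptotically optimal welfare for its non-trivial equilibria against a class of optimizing attackers. Our rational adversaries resemble their $f$-opponents.

Attackers who delete several links appear in the work of Hoyer and De Jaegher [8] and of Hoyer and Haller [9]. They ask how a common enemy changes the equilibrium networks and their efficiency. To our knowledge, they do not determine the order of the price of stability as a function of the budget.

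### Comparison with Related Work

It is known that a strategic attacker can cause over-protection, because protection diverts attacks to others. See Bachrach, Draief and Goyal [2] and Acemoglu, Malekian and Ozdaglar [1]. Cerdeiro, Dziubiński and Goyal [4] showed that a designer can curb this effect by sacrificing some vertices, and our bilateral construction is in a similar spirit. In those models, players choose protection levels rather than links. Here the links are the only protection, and the network itself must be an equilibrium.

## 5 Optima and Nash Equilibria

Throughout this section, $n\ge20k$. For $1\le d\le k+1$, consider the complete bipartite graph $K_{d,n-d}$, with $d$ *centers* and $n-d$ *satellites*. No attack separates two centers. A satellite is cut off from the centers only if all her $d$ links are destroyed. So every attack has
$$\mathrm{sep}(F)\le2n\lfloor k/d\rfloor.\tag{1}$$

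**5.1 Lemma.** *Every connected graph has $\mathrm{sep}_{\max}\ge n\lfloor kn/(2m)\rfloor$.*

*Proof.* Let $j:=\lfloor kn/(2m)\rfloor\le k$. The $j$ smallest degrees sum to at most $2mj/n\le k$. So some attack isolates $j$ players, and it separates at least $j(2n-j-1)\ge jn$ pairs. ∎

**5.2 Proposition.** *Under both rules and for every adversary,*
$$\mathrm{OPT}=O\big(n(\alpha+\min\{k\alpha,\sqrt{k\alpha}\})\big).$$
*For the smart adversary this is tight.*

*Proof.* For the upper bound use (1), with $d=k+1$ if $k\alpha<1$ and $d=\lceil\sqrt{k/\alpha}\rceil$ otherwise.

For the lower bound, every connected graph costs at least $(n-1)\alpha$. If $m>kn/2$, it costs at least $nk\alpha/2$. Otherwise, by Lemma 5.1, it costs at least $m\alpha+kn^2/(4m)\ge n\sqrt{k\alpha}$. ∎

**5.3 Proposition.** *Let $d:=\min\{k+1,\lceil3k/\alpha\rceil\}$. Then $K_{d,n-d}$, with all links bought by the satellites, is a NE for the smart adversary. Its social cost is $O(n(\alpha+\min\{k\alpha,k\}))$. If $\alpha<3$, it is a NE for every rational adversary.*

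*Proof.* Put $q:=\lfloor k/d\rfloor$. Then $3q\le\alpha$ and $(d-1)\alpha\le\min\{k\alpha,3k\}$, so the cost bound follows from (1).

The smart adversary isolates $q$ uniformly random satellites. A center has disconnection cost $q$. A satellite has disconnection cost $I\le q+qn/(n-d)\le3q$. Both are at most $\alpha$, so nobody gains by buying more links than she does now.

Let a satellite $v$ switch to $d'$ arbitrary links, where $1\le d'\le d$. Denote by $I'$ her new disconnection cost, by $m'$ the new number of links, and by $n':=n-d-1$ the number of other satellites. Since $(n-1)/3\ge6k\ge I+(d-1)\alpha$, it suffices to show
$$I'\ge I\ \text{ if }d'=d,\qquad I'\ge(n-1)/3\ \text{ if }d'<d.\tag{2}$$
The centers still cannot be separated, and at most $q$ satellites other than $v$ can be cut off from them.

Suppose $q=0$, which is the case when $\alpha<3$. Then $I=0$, and $v$ is the only player who can possibly be cut off. If $d'<d=k+1$, every rational adversary isolates her. So (2) holds.

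Now let $q\ge1$. An attack that cuts off $q+1$ players includes $v$ among them. It costs her at least $n-q-1$, which exceeds both bounds in (2). So we need only consider her average loss over the critical attacks that cut off at most $q$ players, and we may assume that such attacks exist.

The adversary can isolate $q$ other satellites not adjacent to $v$, and this is the best it can do when cutting off at most $q$ players. Hence the attacks under consideration are exactly those containing all links incident with some set of $q$ satellites, and each attack determines this set.

A set incident with $z$ links accounts for $N(z):=\binom{m'-z}{k-z}$ attacks, where $N(z):=0$ for $z>k$. The function $N$ is non-increasing. Sets without $v$ have $z\ge qd$, and sets with $v$ have $z\le qd-(d-d')$. So the odds that $v$ is isolated are at least
$$\frac{\binom{n'}{q-1}}{\binom{n'}{q}}\cdot\frac{N(qd-d+d')}{N(qd)}=\frac q{n'-q+1}\cdot\frac{N(qd-d+d')}{N(qd)}.$$
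For $d'=d$ these are her original odds, so $I'\ge I$. For $d'<d$ the second factor is at least
$$\frac{m'-qd+1}{k-qd+1}\ge\frac{dn'-qd}{d}=n'-q.$$
Then the odds are at least $\frac12$, so $v$ is isolated with probability at least $\frac13$. This proves (2). ∎

## 6 Rational Adversaries

This section and the next use ULF.

### Bounding Individual Cost and Variance

We begin with a rough bound. It uses the standard device of cutting a tour around a spanning tree into pieces.

**6.1 Lemma.** *For every adversary, each player $v$ in a NE has $I_v\le4\sqrt{k\alpha n}+3k$.*

*Proof.* Take a closed walk from $v$ that traverses each link of a spanning tree twice. List the players in order of first visit. Cut the list into blocks of $t:=\lceil\sqrt{\alpha n/k}\rceil$ players, the last block possibly being shorter. By buying at most $n/t$ additional links, $v$ becomes adjacent to the first player of each block other than her own.

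Each block is then joined to $v$ by its direct link and by the part of the walk during which its members are first visited. These parts do not overlap in time, so a link serves at most three blocks. Hence any attack costs $v$ at most $3kt$. Since the deviation is not profitable, $I_v\le\alpha n/t+3kt$, and the claim follows. ∎

The next lemma is the key step. Write $R_v$ for the random variable $\mathrm{rel}(F,v)$, so that $I_v=\mathbb E[R_v]$. Put $\theta:=k/(n-k)$.

**6.2 Lemma.** *For a rational adversary, each player $v$ in a NE has*
$$\mathrm{Var}(R_v)\le(1+\theta)\,\alpha n+(\theta n+k)\,I_v.$$

*Proof.* Let $\mathcal F$ be the set of critical attacks on $G$, and let $\Phi^*$ be their objective value. Let $\mathcal F^-$ consist of the sets of $k-1$ links whose removal already achieves $\Phi^*$.

Adding any of the $m-k+1\ge n-k$ other links to a member of $\mathcal F^-$ gives a member of $\mathcal F$. The outcome stays the same, since a proper refinement would exceed $\Phi^*$. Each member of $\mathcal F$ arises in this way at most $k$ times. Hence
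$$\sum_{F\in\mathcal F^-}\big(\mathrm{rel}(F,v)+\alpha\big)\le\theta\,|\mathcal F|\,(I_v+\alpha).\tag{3}$$

For $w\ne v$, let $J_w$ indicate that the attack separates $v$ from $w$. Then $R_v=\sum_{w\ne v}J_w$.

Suppose $e=\{v,w\}\notin E$, and consider the attacks on $G+e$. An attack $F\cup\{e\}$ has the outcome that $F$ has in $G$. An attack $F$ avoiding $e$ has the same outcome as in $G$ if $J_w(F)=0$, and a properly coarser one otherwise. So no attack on $G+e$ exceeds $\Phi^*$. Those that attain it are exactly

- the $F\in\mathcal F$ with $J_w(F)=0$, and
- the $F\cup\{e\}$ with $F\in\mathcal F^-$.

If this list is non-empty, it is the list of critical attacks on $G+e$. Since $v$ does not gain by buying $e$, her average loss over it is at least $I_v-\alpha$. That is,
$$\sum_{F\in\mathcal F,\ J_w(F)=0}\big(\mathrm{rel}(F,v)-I_v+\alpha\big)+\sum_{F\in\mathcal F^-}\big(\mathrm{rel}(F,v)-I_v+\alpha\big)\ge0.$$
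This also holds if the list is empty. Divide by $|\mathcal F|$, apply (3), and use $\mathbb E[(1-J_w)(R_v-I_v)]=-\mathrm{Cov}(J_w,R_v)$. We obtain
$$\mathrm{Cov}(J_w,R_v)\le\alpha+\theta(I_v+\alpha)\qquad\text{for every non-neighbor }w.$$

An attack separates $v$ from at most $k$ of her neighbors. So the covariances for the neighbors sum to at most $\mathbb E[kR_v]=kI_v$. The lemma follows from $\mathrm{Var}(R_v)=\sum_{w\neq v}\mathrm{Cov}(J_w,R_v)$. ∎

### Bounding Total Disconnection Cost

**6.3 Theorem.** *Let $\varepsilon:=\sqrt{k(1+\alpha)/n}\le\frac1{20}$. For every rational adversary, every NE satisfies*
$$\sum_{v\in V}I_v\le\frac{2\alpha n}{1-9\varepsilon}<4\alpha n.$$

*Proof.* Put $I:=\sum_vI_v$. We have $k\le\varepsilon^2n$ and $\theta\le2\varepsilon^2$. By Lemma 6.1, $I_v\le(4\varepsilon+3\varepsilon^2)n$ for all $v$. Proposition 3.1(ii) and Lemma 6.2 give
$$\frac n2I\le\sum_v\mathbb E[R_v^2]=\sum_v\mathrm{Var}(R_v)+\sum_vI_v^2\le(1+2\varepsilon^2)\,\alpha n^2+(4\varepsilon+6\varepsilon^2)\,nI.$$
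Hence $(1-8\varepsilon-12\varepsilon^2)I\le2(1+2\varepsilon^2)\alpha n$. Finally, $(1+2\varepsilon^2)(1-9\varepsilon)\le1-8\varepsilon-12\varepsilon^2$ for $\varepsilon\le\frac1{20}$. ∎

**6.4 Remark.** *The factor $2$ is best possible for every $k$.*

*Proof.* Take the smart adversary, $\alpha=k$, large $n$, and a star whose links are bought by the center. The center cannot sell a link. A leaf has cost below $2k$. If she buys one link, the adversary still isolates $k$ leaves, so she pays at least $2k$ in total. Two links alone cost $2k$. So the star is a NE, and $\mathrm{sep}_{\max}=k(2n-k-1)=(2-o(1))\alpha n$ as $n\to\infty$. ∎

**6.5 Corollary.** *Let $\alpha=\frac14$ and $n\ge500k$. For every rational adversary, NE exist, all of them are $(k+1)$-edge-connected, and the price of stability is $\Omega(\sqrt k)$.*

*Proof.* Existence is given by Proposition 5.3. If some attack disconnects a NE, then all critical attacks do. Then $\sum_vI_v\ge2(n-1)\ge4\alpha n$, contradicting Theorem 6.3. So every NE is $(k+1)$-edge-connected and has $m\ge(k+1)n/2$. On the other hand, $\mathrm{OPT}=O(n\sqrt k)$ by Proposition 5.2. ∎

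## 7 Smart Adversary

**7.1 Theorem.** *Let $n\ge400k(1+\min\{\alpha,k\})$. Under ULF, the price of stability for the smart adversary is*
$$\Theta\Big(1+\min\big\{\sqrt{k\alpha},\sqrt{k/\alpha}\big\}\Big).$$

*Proof.* We claim that the cheapest NE costs $\Theta(n(\alpha+\min\{k\alpha,k\}))$. The upper bound is Proposition 5.3.

Every NE costs at least $(n-1)\alpha$, which settles the lower bound for $\alpha>k$. For $\alpha\le k$, Lemma 5.1 and Theorem 6.3 give $\lfloor kn/(2m)\rfloor<4\alpha$. So every NE has
$$m>\frac{kn}{2+8\alpha},$$
and hence $m\alpha=\Omega(n\min\{k\alpha,k\})$. This proves the claim. Together with Proposition 5.2 we have, up to constant factors:

| Range | $\mathrm{OPT}/n$ | Cheapest NE, per player | Ratio |
|---|---|---|---|
| $\alpha\le1/k$ | $k\alpha$ | $k\alpha$ | $1$ |
| $1/k\le\alpha\le1$ | $\sqrt{k\alpha}$ | $k\alpha$ | $\sqrt{k\alpha}$ |
| $1\le\alpha\le k$ | $\sqrt{k\alpha}$ | $k$ | $\sqrt{k/\alpha}$ |
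| $\alpha\ge k$ | $\alpha$ | $\alpha$ | $1$ |

The last column agrees with the stated formula. ∎

## 8 Bilateral Link Formation

We keep the smart adversary and switch to BLF.

**8.1 Theorem.** *There is an absolute constant $K_0$ such that the following holds for $k\ge K_0$, $\alpha\ge1$ and $n\ge K_0\,k\min\{\alpha,k\}^3$.*

(i) *The price of stability with respect to PS is $O(1)$.*

(ii) *The price of stability with respect to PNE is $O(1)$ for odd $k$, and $O(\alpha)$ for even $k$.*

We construct a sparse graph with two properties. First, the adversary can realize its best outcomes with only $k-1$ links, so one new link cannot prevent them. Second, removing almost any link opens up a much worse attack, so players keep the links they have.

### The Construction

Let $k\ge40000$ and $1\le\alpha\le2k$. Define
$$a:=\max\Big\{2,\Big\lfloor\tfrac1{100}\sqrt{k/\alpha}\Big\rfloor\Big\},\qquad D:=40a,\qquad c:=\lceil k/2\rceil,$$
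$$p:=\lfloor c/D\rfloor,\qquad q:=\lfloor c/a\rfloor-1,\qquad\ell:=k-2-2aq.$$
We have $\frac1{200}\sqrt{k/\alpha}\le a\le\frac1{100}\sqrt k$ and $p\ge k/(100a)\ge\sqrt k$. From these and the definitions,
$$\begin{gathered}D\le p\le5\sqrt{k\alpha},\qquad\alpha\le400p,\qquad q+1\le41p,\\ 1\le\ell\le4a\le p,\qquad k+2a<\tfrac52pD.\end{gathered}\tag{4}$$
For $\alpha\le400p$, note that $p\ge k/200$ if $a=2$, and $p\ge\sqrt{k\alpha}$ otherwise.

Fix an integer $L\ge10^4$, put $Z:=50Lp$, and assume $n\ge Z^2$.

*The frame.* We first describe an auxiliary graph $M$, whose vertices we call *nodes*. It has *junctions* $z_1,\dots,z_r,w_1,w_2$, where $r\ge3$. A *cable* is a path between two junctions, or a cycle through one junction, whose other nodes have degree two. The frame consists of:

- three *main cables* between $z_i$ and $z_{i+1}$ for each $i$ (cyclically), with lengths between $L$ and $2L$;
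- for $i=1,2$, one cable from $z_1$ to $w_i$ and two closed cables at $w_i$, all of length $L$;
- the single edge $w_1w_2$, which is not counted as a cable.

The frame is $2$-edge-connected. Each junction has at least five cable ends. Any two of the $z_i$ are joined by six edge-disjoint paths along main cables.

*Layers and segments.* Replace each node by a *layer* of $D$ players, called *hubs* and numbered modulo $D$. For $t\le D$, a *$t$-segment* between two layers consists of $c$ paths, called *strands*. Strand $j$ joins the two hubs numbered $j\bmod D$. For $i=1,\dots,\lfloor c/t\rfloor$, the strands $(i-1)t+1,\dots,it$ have length two and share one new *middle player*. The remaining strands, fewer than $t$, are single links.

The strands of a segment are link-disjoint. Each hub is an end of $p$ or $p+1$ of them, depending only on her number.

Replace each cable edge by a $D$-segment. It has $p$ middle players, each adjacent to all $2D$ hubs of its two layers. These middle players and all hubs form the *backbone* $B$.

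Replace $w_1w_2$ by an $a$-segment. Its $q+1$ middle players form the set $Q$ of *targets*. Each target has $a$ links to each of the layers $W_1,W_2$ of $w_1,w_2$.

*Pendant parts.* Fix a hub $h$ in the layer of $z_2$. Attach to $h$ a set $\Lambda$ of $\ell$ leaves. Also attach to $h$, by a single link, a cycle with vertex set $P$, where
$$|P|\in[800p,\,802p]\ \text{ for odd }k,\qquad|P|\in[21Lp,\,21Lp+2p]\ \text{ for even }k.$$

Call the resulting graph $G$. It can be given exactly $n$ players. Indeed, the smallest instance has fewer than $Z^2$ players. Lengthening a main cable by one adds $D+p\le2p$ players, a step covered by the freedom in $|P|$. Raising $r$ by one, with all lengths equal to $L$, adds fewer players than stretching all main cables to $2L$.

### Cuts and Attacks

For $X\subseteq V$, a link is *cut* if exactly one of its endpoints lies in $X$. Let $b(X)$ be the number of cut links. We write $[\,\cdot\,]$ for an indicator.

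**8.2 Lemma.** *Let $b(X)\le k+2a$. After possibly replacing $X$ by its complement, $|X\setminus P|<21Lp$, so $|X|<Z$, and one of the following holds.*

(A) $b(X)\ge4a\,|X\cap B|+2a\,|X\cap Q|+|X\cap\Lambda|+[X\cap P\ne\emptyset]$.

(B) *At least $2c$ cut links lie in segments, $h\notin X$, and each of $W_1,W_2$ is contained in $X$ or disjoint from it.*

*The same is true in $G$ with one link of the cycle $P$ removed.*

*Proof.* Of the cycle we only use that $P\cup\{h\}$ induces a connected graph, which gives the last statement.

For a node $u$, let $x(u)$ be the number of its hubs in $X$, and put $y(u):=\min\{x(u),D-x(u)\}$. Call $u$ *inner* if $x(u)>D/2$ and *outer* otherwise. A $D$-segment is *mixed* if it joins an inner and an outer node.

In a $D$-segment $uu'$, a middle player outside $X$ has $x(u)+x(u')$ cut links. One inside $X$ has $2D-x(u)-x(u')$. Therefore:
$$\text{the segment has at least }p\,(y(u)+y(u'))\text{ cut links, and at least }pD/2\text{ if it is mixed.}\tag{5}$$
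By (4), at most four segments are mixed. So the $z_i$ are all inner or all outer. By complementing, we may assume they are all outer.

Let $\beta$ be the number of cut links in $D$-segments. By (5), outer layers contain at most $\beta/(2p)$ members of $X$. A middle player in $X$ between two outer layers has at least $D$ cut links. So these two kinds of backbone players contribute at most
$$\tfrac32\,\beta/D<4p\tag{6}$$
members to $X$.

All other members of $X\cap B$ lie in inner layers or in segments adjacent to them. These belong to the six cables at $w_1,w_2$ and to at most two main cables, so there are at most $20Lp$ such members. Since $|Q|+|\Lambda|\le42p$, we get $|X\setminus P|<21Lp$.

*Case 1: some non-junction node $u$ and both its neighbors are inner.* We prove (B). Choose a non-junction node $u'$ on a main cable that has no inner node. In $M$ there are two edge-disjoint paths $(u,u_i,\dots,u_i',u')$, $i=1,2$. Here $u_1,u_2$ are the neighbors of $u$, and $u_1',u_2'$ are those of $u'$.

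For a node $v$, let $\varphi(v)$ be the number of strands of an incident segment whose end in $v$'s layer lies in $X$. This does not depend on the segment. Every segment $vv'$, including the $a$-segment, has at least $|\varphi(v)-\varphi(v')|$ cut links. So the part of path $i$ from $u_i$ to $u_i'$ has at least $\varphi(u_i)-\varphi(u_i')$ cut links.

The segment $uu_i$ has at least $c-\varphi(u_i)$ cut links. If $y(u)=0$, this holds because $\varphi(u)=c$. If $y(u)\ge1$, then by (5) the number of cut links is at least
$$p\,(y(u_i)+1)\ge(p+1)\,y(u_i)\ge c-\varphi(u_i).$$
In the same way, the segment $u_i'u'$ has at least $\varphi(u_i')$ cut links. So each path carries at least $c$ cut links.

Each junction has an incident $D$-segment used by neither path. If the junction had $y\ge1$, then (5) would give $b(X)\ge2c+p>k+2a$. So every junction layer is contained in $X$ or disjoint from it. As $z_2$ is outer, $h\notin X$.

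*Case 2: there is no such node.* We prove (A). An inner junction would have a mixed segment among the first two segments at each of its five or more cable ends, which is impossible. So all junctions are outer, and the inner nodes form runs of length at most two within cables.

Each run has its own two mixed segments, with at least $pD$ cut links in total. Its layers and adjacent middle players comprise at most $2D+3p\le5p$ players. Together with (6), this gives $|X\cap B|\le7\beta/D$.

Suppose $X$ contains $j$ hubs of junction layers. Then $\beta\ge5pj$ by (5). Every link from $B$ to $V\setminus B$ starts at a junction hub, and each such hub has at most $p+1$ of them. So at most $(p+1)j\le\beta/4$ of these links start in $X$. Hence
$$b(X)\ge\beta+2a|X\cap Q|+|X\cap\Lambda|+[X\cap P\ne\emptyset]-\beta/4.$$
Finally, $\frac34\beta\ge\frac{3D}{28}|X\cap B|\ge4a|X\cap B|$. ∎

**8.3 Lemma.** *Let $G'$ be $G$, or $G$ without one link of the cycle $P$, or a connected graph obtained from $G$ by removing some links of one target.*

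(i) *Every attack on $G'$ leaves a component with more than $n-Z$ players. Call the other players* victims. *The set of victims satisfies the conclusion of Lemma 8.2. In the third case, cut links are counted in $G$.*

(ii) *If $|Y|\le Z$ and at most $k$ links of $G'$ leave $Y$, then every critical attack on $G'$ has at least $|Y|$ victims.*

*Proof.* (i) Lemma 8.2 applies to every union of components left by the attack. So each such union, or its complement, has fewer than $Z$ players. If all components had fewer than $Z$ players, some union would have between $Z$ and $2Z$, which is impossible. So some component has more than $n-Z$ players. Its complement must be the side described in Lemma 8.2.

(ii) An attack containing all links that leave $Y$ makes every member of $Y$ a victim. An attack with $x$ victims has separation between $2x(n-x)$ and $x(2n-x-1)$. For $x<Z$ we have $2n>(x+1)(x+2)$, which is equivalent to
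$$2(x+1)(n-x-1)>x(2n-x-1).$$
So an attack with more victims always has larger separation. ∎

Put $s:=|P|+\ell+q\le|P|+42p$. For $u\in Q$, let $X_u:=P\cup\Lambda\cup(Q\setminus\{u\})$. Then $|X_u|=s$ and $b(X_u)=1+\ell+2aq=k-1$.

**8.4 Lemma.** *In $G$, and in $G$ without one link of the cycle $P$, the victims of every critical attack form one of the sets $X_u$.*

*Proof.* Let $X$ be the set of victims. Then $b(X)\le k$, and $|X|\ge s$ by Lemma 8.3(ii).

If (B) holds, then $k=2c$ is even and all cut links lie in segments. Since $h\notin X$, this forces $X\cap P=\emptyset$. Then $|X|<21Lp\le|P|$, a contradiction.

So (A) holds. Give leaves weight $1$, targets weight $2a$, and backbone players weight $4a$. Any $\ell+q+1$ players outside $P$ weigh at least $k-2+2a>k$. Hence $|X\setminus P|=\ell+q$ and $P\subseteq X$. All leaves together with $q$ targets weigh $k-2$. Any other choice of $\ell+q$ players weighs at least $2a-1\ge3$ more, which is too much. ∎

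In $G$, the one remaining link of a critical attack cannot split the cycle. So the critical outcomes are the partitions $\pi_u$, $u\in Q$, whose classes are $V\setminus X_u$, the set $P$, and singletons. Each is realized by $m-k+1$ attacks, so $u$ is uniformly distributed. Consequently
$$I_v=s\quad(v\in B),\qquad I_v=n-1-\frac{n-1-s}{q+1}\quad(v\in Q).\tag{7}$$

### Stability

**8.5 Lemma.** *Adding a link $e$ to $G$ strictly raises the cost of at least one of its endpoints.*

*Proof.* Every outcome on $G+e$ is equal to or coarser than some outcome on $G$. Every $\pi_u$ is still attainable, by destroying $e$ and the $k-1$ old links leaving $X_u$. So the critical outcomes are again exactly the $\pi_u$.

A player outside $Q$ has the same loss in every $\pi_u$, so she would pay $\alpha$ for nothing. If $e$ joins two targets, then every $\pi_u$ separates them. Each $\pi_u$ is then realized by exactly one attack, so the distribution of outcomes is unchanged. Again the endpoints pay for nothing. ∎

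**8.6 Lemma.** *For every segment link $f$ there is a set $Y^*$ with $s+Lp/5+1\le|Y^*|\le Z$ such that at most $k$ links of $G-f$ leave $Y^*$.*

*Proof.* We first find $Y\subseteq B\cup Q$ such that $f$ is cut, $b(Y)=2c$, and $Lp/3\le|Y|\le7Lp$.

Suppose $f$ lies in a cable. Along the cable, layers alternate with sets of middle players. Each gap between two consecutive such sets is crossed by exactly $c$ links, one per strand. Choose a gap crossed by $f$. Let $Y$ consist of all players between this gap and the farther of the cable's two outermost gaps. It contains the middle players of at least $(L-1)/2$ segments, and at most $4Lp$ players in total.

For the $a$-segment, let $Y_i$ consist of $Q$ and all players of the three cables at $w_i$, except for the layer of $z_1$. Then $b(Y_i)=2c$ and $3Lp\le|Y_i|\le7Lp$. Every link of the $a$-segment leaves $Y_1$ or $Y_2$, and we choose $Y$ accordingly.

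In $G-f$, only $2c-1$ links leave $Y$. Take $Y^*:=Y$ for odd $k$ and $Y^*:=Y\cup P$ for even $k$. In both cases at most $k$ links leave $Y^*$, and
$$Z\ge|Y^*|\ge s+Lp/3-844p\ge s+Lp/5+1.\qquad∎$$

**8.7 Lemma.** *If a player $v\in B\cup Q$ removes a non-empty set of her links, her disconnection cost rises by at least $Lp/5$.*

*Proof.* We may assume that the new graph $G'$ is connected. Then all removed links are segment links. Take $Y^*$ from Lemma 8.6 for one of them, and put $y:=|Y^*|$.

Let $v\in B$. Critical attacks on $G'$ have separation at least $2y(n-y)$. By Proposition 3.1(i), each costs $v$ at least $y-y^2/n\ge y-1\ge s+Lp/5$. By (7), this proves the claim.

Now let $v\in Q$. We show that $v$ is a victim of every critical attack on $G'$. Let $X$ be the set of victims of such an attack, and suppose $v\notin X$.

By Lemma 8.3(ii), $|X|\ge y$. Alternative (A) would give
$$|X|\le|P|+42p+\frac{k+2a}{4a}\le|P|+67p<y.$$
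So (B) holds, and there are three cases.

- *$X$ contains neither $W_1$ nor $W_2$.* Then no link of $v$ touches $X$, so $b(X)\le k$ already in $G$. Since $|X|>s$, this contradicts Lemmas 8.3(ii) and 8.4.
- *$X$ contains both.* Then at most $k$ links of $G'$ leave the larger set $X\cup\{v\}$, contradicting Lemma 8.3(ii).
- *$X$ contains exactly one, say $W_1$.* Let $\mu$ be the automorphism of $G$ that exchanges the cables at $w_1$ with those at $w_2$ and fixes all other players. Compare $X$ with $X':=\mu(X)\cup\{v\}$ in $G'$. Among the links not incident with $v$, equally many leave $X$ and $X'$. Among the links of $v$, exactly her remaining links to $W_1$ leave either set. So at most $k$ links leave the larger set $X'$, again contradicting Lemma 8.3(ii).

So the disconnection cost of $v$ now exceeds $n-Z$. By (7), it has risen by at least
$$\frac{n-1-s}{q+1}-Z\ge\frac{Z^2-Z}{41p}-Z\ge Z.\qquad∎$$

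**8.8 Proposition.** *The graph $G$ is PS. If $L\ge45\alpha$, it is a PNE. Its social cost is $O(n\sqrt{k\alpha})$ for odd $k$ and $O(Ln\sqrt{k\alpha})$ for even $k$.*

*Proof.* Lemma 8.5 deals with absent links, so we consider removals.

A leaf cannot remove her link without disconnecting the graph. A player in $P$ keeps the graph connected only if she removes just one link, and this link lies on the cycle. By Lemma 8.4, the victims then still form a set $X_u$. The adversary uses its remaining link to split the path on $P$ as evenly as possible. So her loss rises by at least $\lfloor|P|/2\rfloor\ge400p\ge\alpha$.

For a player in $B\cup Q$, the rise is at least $Lp/5\ge\alpha$, by Lemma 8.7 and (4). So $G$ is PS. All degrees are at most $8(p+1)\le9p$. If $L\ge45\alpha$, then $Lp/5\ge9p\alpha$ covers the saving from any set of removed links, and $G$ is a PNE.

Each segment has at most $2c\le4Dp$ links, and there are at most $n/p+1$ segments. So $m=O(an)=O(n\sqrt{k/\alpha})$, and the building cost is $O(n\sqrt{k\alpha})$. The total disconnection cost is at most $2sn$. Here $s=O(p)$ for odd $k$ and $s=O(Lp)$ for even $k$, and $p\le5\sqrt{k\alpha}$. ∎

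*Proof of Theorem 8.1.* By Proposition 5.2 and $\alpha\ge1$, we have $\mathrm{OPT}=\Omega(n(\alpha+\sqrt{k\alpha}))$.

If $\alpha>2k$, take the star. Every disconnection cost is at most $2k<\alpha$, so a new link hurts both its endpoints. Removing a link disconnects the graph. So the star is a PNE, and its social cost is $O(n\alpha)$.

If $\alpha\le2k$, apply Proposition 8.8, with $L=10^4$ for (i) and $L=\max\{10^4,\lceil45\alpha\rceil\}$ for (ii). In both cases $Z^2=O(L^2k\alpha)=O(k\min\{\alpha,k\}^3)$. So the assumption $n\ge Z^2$ holds if $K_0$ is large enough. ∎
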